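\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\renewcommand{\P}{\mathbb P}
\newcommand{\vol}{\mathfrak m}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\div}{\mathrm{div}}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Machine learning noise in wide networks]{Noise of machine learning type in wide networks\\{\small A logarithmic lower bound and a sharp threshold for exponential convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an overparametrized model is trained by stochastic gradient descent (SGD), the gradient noise vanishes together with the loss. In Wojtowytsch's continuous time model of this effect, the loss is expected to decay exponentially if the learning rate is small enough.

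We show that for two-layer networks this cannot hold uniformly in the width. If the effective learning rate is below $4/m$, where $m$ is the number of parameters, the loss in the mean field limit can decay as slowly as $1/\log^2t$, even for a single data point. Both the rate and the constant $4$ are optimal. Between $4/m$ and a second threshold, the same networks converge exponentially from every initial condition. Beyond the second threshold, which we determine exactly, training can stall for a time exponential in the width.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a two-layer network with $M$ neurons to $n$ data points means minimizing a function of the form
\begin{equation}\label{eq loss}
f(\theta)=\frac12\Big|\frac1M\sum_{i=1}^M\phi(w^i)-y\Big|^2,\qquad \theta=(w^1,\dots,w^M).
\end{equation}
Here $y\in\R^n$ is the vector of labels, and $\phi(w)\in\R^n$ lists the outputs of a neuron with parameter $w$ on the data. If each neuron has $d$ parameters, the network has $m=Md$.

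Mini-batch estimates of $\nabla f$ are exact where $f=0$. To capture this, Wojtowytsch \cite{W2} studied the equation
\begin{equation}\label{eq sde}
\d\theta_t=-\nabla f(\theta_t)\,\d t+\sqrt{2\eta f(\theta_t)}\,\d B_t
\end{equation}
with isotropic `noise of machine learning type'. Our effective learning rate $\eta$ is the product of learning rate and noise constant in that article. He identified the invariant density $f^{-1-1/\eta}$. Near a non-degenerate manifold of minimizers of co-dimension $n>2$, it ceases to be integrable at $\eta=2/(n-2)$. For small $\eta$, he expects trajectories to find the minimizers and then converge exponentially, in line with his discrete time results \cite{W1}. He also points out that the existing analysis of infinitely wide networks does not readily carry over to this noise.

We determine how much of this picture survives as the width grows. The relevant scale is $\eta=\sigma/M$, far below $2/(n-2)$. On this scale there are three regimes.
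\begin{enumerate}
\item If $\sigma<4/d$, i.e.\ $\eta<4/m$, a single spurious local minimum in the landscape of one neuron can force the loss to stay above $c/\log^2t$. This happens for open sets of labels and initial conditions (Theorem \ref{theorem slow}).
\item If $4/d<\sigma<\sigma_c$ and the one-neuron landscapes are Morse functions, the loss decays exponentially from every initial condition (Theorem \ref{theorem fast}). For degenerate landscapes, the same holds with $d$ replaced by an integrability exponent.
\item If $\sigma>\sigma_c$, the loss can stay bounded away from zero for a time $e^{cM}$ (Theorem \ref{theorem finite width}).
\end{enumerate}
The constant $\sigma_c$ has an explicit variational description. Below $\sigma_c$, the loss always tends to zero, and its best value up to time $t$ is $O(1/\log^2t)$ (Theorem \ref{theorem convergence}). The lower bound is therefore sharp. All three regimes occur in one and the same learning problem (Theorem \ref{theorem sharp}). In particular, \emph{lowering} the learning rate can turn an exponential rate into a logarithmic one.

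The following heuristic explains the constant $4$. Let $R=\sqrt{2f}$ be the size of the residual. The force on a neuron is of order $R$ and the noise variance is of order $R^2$, so each neuron moves in a potential of unit size at temperature $\kappa=\sigma R/2$. Suppose that the neurons sit in potential wells, and that the residual would be $\Phi>0$ if each were at the bottom of its well. By equipartition, thermal motion adds $d\kappa/2$, so
\[
R\approx\Phi+\frac{\sigma d}4\,R.
\]
If $\sigma d<4$, the system settles at $R\approx\Phi/(1-\sigma d/4)$. Further progress requires neurons to cross barriers, which takes time $e^{c/R}$. If $\sigma d>4$, no such balance exists and the network cannot freeze.

Section \ref{section main} contains the precise statements, and Section \ref{section conclusion} lists what remains open. The proofs are in the appendices.

\subsection{Context}

Mean field descriptions of two-layer networks go back to \cite{MMN,CB}, among others. For noise of constant temperature, the distribution of neurons converges to the minimizer of an entropy-regularized loss \cite{MMN,HRSS}, and it does so exponentially \cite{NWS,C}. The limit does not in general interpolate the data. Chizat \cite{C} removes the bias by a logarithmic cooling schedule and obtains the rate $\log\log t/\log t$ for general convex functionals. Such schedules are known to be necessary in classical simulated annealing \cite{H,HKS}. In \eqref{eq sde}, the temperature is set by feedback from the loss and need not be monotone, so neither the upper nor the lower bounds for prescribed schedules apply.

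Without noise, exponential convergence in mean field scaling is known for linearly independent inputs, Gaussian initialization and sufficiently large output weights \cite{CVB}. Local polynomial rates for the population loss are obtained in \cite{CCCF}. A thermodynamic approach to global convergence of deep networks with added Gaussian noise appears in \cite{TGHSS}. The lower bounds of \cite{WE} are polynomial and come from target functions which are hard to approximate. Our lower bound applies to finitely many labels which can be fitted exactly. We are not aware of earlier convergence rates or lower bounds for the mean field limit of \eqref{eq sde}.

Several of our tools are borrowed. Mori et al.\ \cite{MZLU} observed that a time change turns loss-proportional noise into additive noise in the landscape $\log f$. Our Lyapunov functional is the mean field counterpart of this fact and of the invariant density in \cite{W2}. The proof of Theorem \ref{theorem convergence} uses the `entropy sandwich' of \cite{NWS,C}, and Lemma \ref{lemma neuron} is an estimate of Freidlin--Wentzell type \cite{FW}. Decay of the mean field loss is used to control finite networks for all times in \cite{GB}, as it is in Theorem \ref{theorem finite width}(2).

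\subsection{Notation and conventions}

Neurons take values in a compact connected Riemannian manifold $X$ without boundary, of dimension $d\geq1$. The main example is the sphere of normalized weights. Densities refer to the normalized volume $\vol$, and $H(\rho)=\int\rho\log\rho\,\d\vol\in[0,\infty]$ is the relative entropy. We use the variational inequality
\begin{equation}\label{eq gibbs}
H(\rho)\geq\int g\,\d\rho-\log\int e^g\,\d\vol\qquad\text{for bounded measurable }g.
\end{equation}
The map $\phi:X\to\R^n$ is smooth, and $V_v=\langle v,\phi\rangle$ for $v\in\R^n$. Positive constants $c,C$ may change from line to line.

\section{Continuous time SGD with ML noise in wide networks}\label{section main}

\subsection{The mean field model}

For a probability measure $\rho$ on $X$, define the residual, the loss and the tangent kernel by
\[
r(\rho)=\int\phi\,\d\rho-y,\qquad F(\rho)=\frac12|r(\rho)|^2,\qquad K(\rho)=\int D\phi\,D\phi^T\,\d\rho.
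\]
We write $R=|r|$ and $v=r/R$. With $\eta=\sigma/M$ and time sped up by the factor $M$, equation \eqref{eq sde} becomes the diffusion on $X^M$ with generator
\begin{equation}\label{eq generator}
\sigma f\,\Delta-M\,\nabla f\cdot\nabla.
\end{equation}
Its mean field limit is
\begin{equation}\label{eq pde}
\partial_t\rho=\div\big(\rho\,\nabla V_{r(\rho)}\big)+\sigma F(\rho)\,\Delta\rho.
\end{equation}

Since $\sqrt{2\sigma F}=\sqrt\sigma\,|r|$, the underlying It\^o equations have bounded coefficients which are Lipschitz in $(w,r)$ once $X$ is embedded in Euclidean space. The classical coupling argument \cite[Chapter I]{S} therefore applies. For every $\rho_0$ and $\sigma\geq0$, the McKean--Vlasov equation has a unique solution, and we call its law $\rho_t$ the solution of \eqref{eq pde}. For fixed $t$, it is weakly continuous in $\sigma$. If the neurons are initialized independently from $\rho_0$, their empirical measure at time $t$ converges weakly to $\rho_t$ in probability as $M\to\infty$.

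Testing \eqref{eq pde} against $\phi$ gives
\begin{equation}\label{eq residual}
\dot r=-K(\rho)\,r+\frac\sigma2R^2\int\Delta\phi\,\d\rho.
\end{equation}
We always assume $F(\rho_0)>0$ and, unless stated otherwise, $\sigma>0$. As $|\dot r|\leq CR$, the loss never vanishes, so $\rho_t$ is a smooth positive density for $t>0$.

Let $\hat\rho$ be the probability density proportional to $\exp(-V_r/(\sigma F))$. Then \eqref{eq pde} reads $\partial_t\rho=\sigma F\,\div(\rho\nabla\log(\rho/\hat\rho))$. The functional
\[
G(\rho)=\log F(\rho)+\sigma H(\rho)
\]
has first variation $\sigma\log(\rho/\hat\rho)$ up to a constant. Hence
\begin{equation}\label{eq lyapunov}
\frac{\d}{\d t}G(\rho_t)=-\sigma^2F\int\Big|\nabla\log\frac\rho{\hat\rho}\Big|^2\d\rho\leq0\qquad\text{for }t>0.
\end{equation}

\subsection{Convergence to zero loss}

For $T>0$, let $\pi_T$ be the minimizer of $F+TH$. Set
\[
\sigma_c=\inf_{T>0}\frac T{F(\pi_T)}\in[0,\infty],\qquad H_*=\inf\{H(\rho):F(\rho)=0\}.
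\]

\begin{theorem}\label{theorem convergence}
We have $\sigma_c\geq2/H_*$. Moreover:
\begin{enumerate}
\item If $\sigma<\sigma_c$, every solution of \eqref{eq pde} satisfies $F(\rho_t)\to0$. There is a constant $C$, depending on the solution, such that
\[
\big|\{t\geq0:F(\rho_t)\geq\ell\}\big|\leq e^{C/\sqrt\ell}\qquad\forall\ \ell\in(0,1].
\]
In particular, $\min_{t'\leq t}F(\rho_{t'})=O(1/\log^2t)$.
\item If $\sigma>\sigma_c$, there is a solution with $\inf_tF(\rho_t)>0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix upper}. If $y$ lies in the interior of the convex hull of $\phi(X)$, it is fitted by a bounded density, so $\sigma_c>0$.

\subsection{A logarithmic lower bound}

We call a pair $(v_0,y_0)\in\Sph^{n-1}\times\R^n$ a \emph{trap} if the following conditions hold.
\begin{itemize}
\item[(T1)] $V_{v_0}$ is a Morse function, and $D\phi$ has rank $n-1$ at each of its local minimizers $w_1,\dots,w_J$.
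\item[(T2)] The convex hull of $\phi(w_1),\dots,\phi(w_J)$ meets the hyperplane $y_0+v_0^\perp$ exactly in the point $y_0$, and $\langle v_0,y_0\rangle<\max_jV_{v_0}(w_j)$.
\end{itemize}
The rank in (T1) is the largest possible, since $D\phi(w_j)^Tv_0=0$. If $n=1$ and $\phi$ is Morse, then $(1,y_0)$ is a trap precisely when $\min_j\phi(w_j)\leq y_0<\max_j\phi(w_j)$.

\begin{theorem}\label{theorem slow}
Let $(v_0,y_0)$ be a trap and $0<\sigma_0<4/d$. There are $c>0$ and a neighbourhood $Y$ of $y_0$ with the following property. For every $y\in Y$, there is a non-empty weakly open set $\mathcal O$ of probability measures such that
\[
\liminf_{t\to\infty}F(\rho_t)\,\log^2t\geq\frac c{\sigma^2}\qquad\forall\ \rho_0\in\mathcal O,\ \sigma\in(0,\sigma_0].
\]
If in addition $\sigma<\sigma_c$, then also $\limsup_{t\to\infty}F(\rho_t)\log^2t<\infty$.
\end{theorem}

The proof is given in Appendix \ref{appendix slow}. Being weakly open, $\mathcal O$ contains smooth positive densities.

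\begin{remark}\label{remark traps}
One spurious minimum suffices to produce a trap. Suppose that $V_v$ satisfies (T1) and has a local minimizer which is not global. Both properties persist under small changes of $v$. The concave function $v\mapsto\min V_v$ is differentiable almost everywhere. At a point $v_0$ of differentiability, all global minimizers of $V_{v_0}$ have the same image $y_0$ under $\phi$. For such a $v_0$ near $v$, the pair $(v_0,y_0)$ is a trap.

Furthermore, (T1) implies that no $V_v$ with $v\neq0$ is constant. The convex hull of $\phi(X)$ thus has interior points, and $Y$ contains an open set of labels for which $\sigma_c>0$.
\end{remark}

\subsection{Exponential convergence at larger noise}

We measure the degeneracy of the one-neuron landscapes by
\[
q_*=\sup\Big\{q\geq0:\ \sup_{|v|=1}\int|\nabla V_v|^{-q}\,\d\vol<\infty\Big\}.
\]

\begin{lemma}\label{lemma exponent}
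\begin{enumerate}
\item If the Hessian of $V_v$ has rank at least $k\geq1$ at every critical point and for every $v\neq0$, then $k\leq q_*\leq d$. In particular, $q_*=d$ if all these functions are Morse.
\item If $X$ and $\phi$ are real analytic and $1,\phi_1,\dots,\phi_n$ are linearly independent, then $q_*>0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{theorem fast}
Assume that $\sigma q_*>4$. Then every solution of \eqref{eq pde} satisfies either $\inf_tF(\rho_t)>0$, or
\[
F(\rho_t)\leq Ce^{-ct}\quad\text{and}\quad c\leq\rho_t\leq C\qquad\forall\ t\geq1,
\]
with constants depending on the solution. If $4/q_*<\sigma<\sigma_c$, the second alternative holds for every initial condition.
\end{theorem}

Both statements are proved in Appendix \ref{appendix upper}. The interval $(4/q_*,\sigma_c)$ is non-empty whenever $H_*<q_*/2$. In the Morse case, this asks for an interpolating distribution with entropy less than $1/2$ per parameter of a neuron. There is no restriction on the number or depth of local minima.

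\subsection{Sharpness of the threshold}

The next result shows that the constant $4$ cannot be improved in either Theorem \ref{theorem slow} or Theorem \ref{theorem fast}. It also shows that the slow rate does not require a contrived initialization.

\begin{theorem}\label{theorem sharp}
Let $n=1$. On every $X$, there are a smooth function $\phi$ and an open interval of labels $y$ for which $4/d<\sigma_c<\infty$ and the following hold.
\begin{enumerate}
\item If $\sigma<4/d$, then $F(\rho_t)\asymp1/\log^2t$ as $t\to\infty$ for a non-empty weakly open set of initial conditions. If $\sigma$ is small enough, this is also the rate for the uniform initialization $\rho_0=\vol$.
\item If $4/d<\sigma<\sigma_c$, the loss decays exponentially for every initial condition.
\item If $\sigma>\sigma_c$, the loss stays bounded away from zero for some initial condition.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix sharp}. For a standard architecture, we can locate the transition up to a factor $1+O(n/d)$ when $n\ll d$.

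\begin{example}\label{example network}
Let $X=\Sph^d$ and $\phi_k(w)=\psi(w\cdot x_k)$, where $\psi'>0$, the inputs $x_1,\dots,x_n\in\R^{d+1}$ are linearly independent, and $2\leq n\leq d$. Let $E$ be the span of the inputs. At a critical point of $V_v$ with $v\neq0$, we have
\[
\sum_kv_k\,\psi'(w\cdot x_k)\,x_k=\mu w\qquad\text{for some }\mu\neq0.
\]
Thus $w\in E$, and the Hessian acts as $-\mu I$ on $E^\perp$. Hence $q_*\geq d-n+1$. If $\sigma>4/(d-n+1)$, the loss can therefore only tend to zero exponentially, whatever the labels.

On the other hand, at such a point the gradients $\nabla\phi_k(w)$ span $E\cap w^\perp$. So $D\phi(w)$ has rank $n-1$, and $(v,w)\mapsto\nabla V_v(w)$ is transverse to the zero section. By Sard's theorem, (T1) holds for almost every $v$.

Now take orthonormal inputs and the logistic activation $\psi(z)=(1+e^{4-4z})^{-1}$, for which $2\psi(1/\sqrt2)<\psi(1)$. Let $v=-(1+\eps,1,0,\dots,0)$ with small $\eps>0$. Then $V_v$ is smaller at both $x_1$ and $x_2$ than anywhere on the equator $\{w\cdot x_1=w\cdot x_2\}$. Each hemisphere thus contains a local minimizer. Reflection in the equator shows that the minimum over the hemisphere of $x_1$ is strictly smaller than the minimum over the other. These properties are open in $v$, so Remark \ref{remark traps} provides a trap. The logarithmic lower bound therefore applies to this network for every $\sigma<4/d$.
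\end{example}

\subsection{Networks of finite width}

All three regimes are visible in the original equation.

\begin{theorem}\label{theorem finite width}
Let $\theta_t$ be the diffusion with generator \eqref{eq generator} and $\theta_0\sim\rho_0^{\otimes M}$. The following hold with constants independent of $M$.
\begin{enumerate}
\item In the setting of Theorem \ref{theorem slow}, $\lim_{M\to\infty}\P\big(f(\theta_t)\geq c/\log^2t\big)=1$ for every sufficiently large $t$.
\item If the second alternative of Theorem \ref{theorem fast} holds, then
\[
\lim_{M\to\infty}\P\big(f(\theta_t)\leq Ce^{-ct}\ \text{ for all }t\geq0\big)=1.
\]
\item If $\sigma>\sigma_c$, there is $T>0$ such that for $\rho_0=\pi_T$,
\[
\P\big(f(\theta_t)\geq c\ \text{ for all }t\leq e^{cM}\big)\geq1-Ce^{-cM}.
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appendix finite}. Part (1) is compatible with eventual exponential convergence at each fixed width. It shows that no bound with width-independent constants can improve on $1/\log^2t$.

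\section{Conclusion}\label{section conclusion}

For wide two-layer networks with isotropic noise of machine learning type, we have shown the following.
\begin{enumerate}
\item The noise drives the loss to zero from every initial condition, without a cooling schedule, up to an exact threshold of order $1/M$.
\item At small learning rates, the worst-case rate is $1/\log^2t$.
\item For non-degenerate landscapes, slow convergence disappears exactly at $\eta=4/m$.
\end{enumerate}

We have not treated the borderline values $\sigma=4/d$ and $\sigma=\sigma_c$, or the range between $4/d$ and $4/q_*$ for degenerate landscapes. Condition (T1) restricts the lower bound to $n\leq d+1$, and we do not know for how long a network of given width follows the logarithmic law. The compactness of $X$ excludes unbounded output weights. Finally, the noise is isotropic, as in \cite{W2}. Actual mini-batch noise has low rank and is shared between neurons, and our results make no claim about it.

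\appendix

\section{Proofs of Theorems \ref{theorem convergence} and \ref{theorem fast}: Upper bounds}\label{appendix upper}

\begin{proof}[Proof of Theorem \ref{theorem convergence}]
{\bf Step 1.} Let $r_T$ minimize the coercive convex function
\[
r\mapsto\frac12|r|^2+\langle r,y\rangle+T\log\int e^{-V_r/T}\,\d\vol.
\]
By the first order condition, the probability density $\pi_T\propto\exp(-V_{r_T}/T)$ has residual $r_T$. Expanding the square gives, for every $\rho$,
\begin{equation}\label{eq sandwich}
(F+TH)(\rho)-(F+TH)(\pi_T)=\frac12|r(\rho)-r_T|^2+T\,\KL(\rho|\pi_T).
\end{equation}
Thus $\pi_T$ is the unique minimizer of $F+TH$. If $F(\rho)=0$, then \eqref{eq sandwich} yields $TH(\rho)\geq2F(\pi_T)$. Hence $\sigma_c\geq2/H_*$.

{\bf Step 2.} Let $\sigma<\sigma_c$, $\rho=\rho_t$ and $T=\sigma F(\rho)$. By the definition of $\sigma_c$, we have $|r_T|^2\leq(\sigma/\sigma_c)|r|^2$. By convexity, $F(\rho)-F(\pi_T)\leq\int V_r\,\d(\rho-\pi_T)$. The left hand side of \eqref{eq sandwich} is therefore at most $T\,\KL(\rho|\hat\rho)-T\,\KL(\pi_T|\hat\rho)$, and
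\[
\KL(\rho|\hat\rho)\geq\frac{|r-r_T|^2}{2T}\geq\frac1\sigma\big(1-\sqrt{\sigma/\sigma_c}\big)^2.
\]
The measure $\vol$ satisfies a logarithmic Sobolev inequality. By \cite{HS}, so does $\hat\rho$, with a constant which is worse by at most the factor $\exp(\mathrm{osc}\log\hat\rho)\leq\exp(C/\sqrt F)$. Now \eqref{eq lyapunov} gives
\[
\frac{\d}{\d t}G(\rho_t)\leq-c\,F\,e^{-C/\sqrt F}.
\]

{\bf Step 3.} Let $A_\ell=\{t\geq1:F(\rho_t)\geq\ell\}$. Since $H\geq0$, every $t\in A_\ell$ satisfies
\[
\log\ell\leq G(\rho_t)\leq G(\rho_1)-c\,\ell\,e^{-C/\sqrt\ell}\,\big|A_\ell\cap[1,t]\big|.
\]
Taking the supremum over $t\in A_\ell$ proves the bound in (1). The function $t\mapsto F(\rho_t)$ is Lipschitz and each $A_\ell$ has finite measure, so $F(\rho_t)\to0$.

Part (2) follows by letting $M\to\infty$ at fixed $t$ in Theorem \ref{theorem finite width}(3), whose proof only uses Step 1.
\end{proof}

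\begin{proof}[Proof of Lemma \ref{lemma exponent}]
Near a minimizer $w$ of $V_v$, we have $|\nabla V_v|\leq C\,\dist(\cdot,w)$. Thus $q_*\leq d$. Conversely, $q_*\geq p$ if $\vol(|\nabla V_v|\leq\eps)\leq C\eps^p$ uniformly in $v$ and $\eps$. By compactness, it suffices to prove such an estimate locally near each pair $(v,w)$ with $\nabla V_v(w)=0$.

In case (1), some $k$ partial derivatives of $V_v$ form a submersion near $w$, uniformly under small changes of $v$. This gives $p=k$.

In case (2), $V_v$ is not locally constant, so $\partial_1^{N+1}V_v(w)\neq0$ for some $N\geq1$ in suitable coordinates. If $|g^{(N)}|\geq c$ on an interval, then $|\{|g|\leq\eps\}|\leq C_N(\eps/c)^{1/N}$, see \cite{CCW}. Applying this to $g=\partial_1V_v$ on coordinate lines gives $p=1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem fast}]
{\bf Step 1.} Fix $q<q_*$ such that $\beta:=4/(\sigma q)<1$. Let $D=v^TK(\rho_t)v=\int|\nabla V_v|^2\,\d\rho_t$, which is positive for $t>0$. Apply \eqref{eq gibbs} with $g=-\frac q2\log(|\nabla V_v|^2+D)$. By Jensen's inequality,
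\[
H(\rho_t)\geq-\frac q2\log(2D)-\log\int|\nabla V_v|^{-q}\,\d\vol\geq\frac q2\log\frac1D-C.
\]
For $t\geq1$, the bound $G(\rho_t)\leq G(\rho_1)$ gives $\sigma H(\rho_t)\leq C-2\log R$. Together these yield $D\geq cR^\beta$. By \eqref{eq residual},
\[
\dot R\leq-DR+CR^2\leq-cR^{1+\beta}+CR^2.
\]

{\bf Step 2.} Suppose that $\inf_tR=0$. Since $\beta<1$, once $R$ is small enough we have $\dot R\leq-\frac c2R^{1+\beta}$ for all later times. Hence $R=O(t^{-1/\beta})$, and $\int_0^\infty R\,\d t<\infty$.

The zeroth order coefficient in
\[
\partial_t\rho=\sigma F\Delta\rho+\nabla V_r\cdot\nabla\rho+\rho\,\Delta V_r
\]
is bounded by $CR$. The maximum principle thus gives $c\leq\rho_t\leq C$ for $t\geq1$. Consequently $K(\rho_t)\geq cK(\vol)$, and $K(\vol)$ is positive definite because $q_*>0$. So $\dot R\leq-cR+CR^2$, and the decay is exponential. The last claim follows from Theorem \ref{theorem convergence}.
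\end{proof}

\section{Proof of Theorem \ref{theorem slow}: The logarithmic lower bound}\label{appendix slow}

We divide time into exponentially long epochs, during each of which almost no neuron changes its well. A second moment estimate keeps the temperature from rising within an epoch. The functional $G$ keeps it from rising over many epochs. Both steps use $\sigma d<4$.

In this appendix, constants depend only on $X,\phi,v_0,y_0$ and $\sigma_0$. They do not depend on $\sigma$, on $y$, or on three small parameters $\iota,\eps,\delta$, which will be chosen in this order. We abbreviate $V_0=V_{v_0}$.

In the time variable $s=\int_0^tR\,\d t'$, the solution is the law $\rho_s$ of a diffusion $W_s$ with generator
\[
\mathcal L_s=-\nabla V_{v(s)}\cdot\nabla+\kappa(s)\Delta,\qquad\kappa=\frac{\sigma R}2.
\]
A prime on a function of $s$ denotes its derivative.

\subsection{Geometry of the wells}

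Since $\sigma_0d<4$, we can fix $\xi\in(0,1/2)$ with
\[
c_*:=1+(1-\xi)^2-\frac{\sigma_0(d+\xi)}2>0.
\]
For unit vectors $u$ near $v_0$, let $w_j(u)$ be the local minimizer of $V_u$ near $w_j$. It depends smoothly on $u$. For a small radius $a$, set
\[
U_j=B_a(w_j),\qquad U=\bigcup_jU_j,\qquad U'=\bigcup_jB_{a/2}(w_j).
\]
We may assume that the $U_j$ have disjoint closures. Let $Q_u$ be smooth on $X$ and in $u$, equal to $\frac12\dist^2(\cdot,w_j(u))$ on $U_j$, and bounded below by a positive constant outside $U$.

Choose first $a$ and then $\eps_0$ small enough. Then all unit vectors $u,v$ within $\eps_0$ of $v_0$ satisfy $\langle u,v\rangle\geq1-\xi$, and on $U_j$, with $z_j=w_j(u)$,
\begin{gather}
c_1Q_u\leq V_u-V_u(z_j)\leq C_0Q_u,\qquad\Delta Q_u\leq d+\xi,\label{eq well}\\
\nabla Q_u\cdot\nabla V_v\geq\big(V_v-V_v(z_j)\big)+(1-\xi)\big(V_u-V_u(z_j)\big).\label{eq virial}
\end{gather}
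To see \eqref{eq virial}, let $g_u,g_v:[0,1]\to\R$ be the restrictions of $V_u,V_v$ to the geodesic from $z_j$ to $w\in U_j$. Then
\begin{align*}
(\nabla Q_u\cdot\nabla V_v)(w)=g_v'(1)&=g_v(1)-g_v(0)+\int_0^1\tau\,g_v''(\tau)\,\d\tau,\\
g_u(1)-g_u(0)&=\int_0^1\tau\,g_u''(1-\tau)\,\d\tau.
\end{align*}
Both Hessians are close to the positive definite form $D^2V_0(w_j)$, so $g_v''(\tau)\geq(1-\xi)g_u''(1-\tau)$.

\begin{lemma}\label{lemma entropy}
\begin{enumerate}
\item If $\int Q_u\,\d\rho\leq A$ for some $A>0$, then $H(\rho)\geq\frac d2\log\frac1A-C$.
\item If $\kappa(s)\geq\kappa_-$ on an interval of length $1$, where $0<\kappa_-\leq1$, then $H(\rho_s)\leq\frac d2\log\frac1{\kappa_-}+C$ at the end of this interval.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use \eqref{eq gibbs} with $g=-Q_u/A$, and note that $\int e^{-Q_u/A}\,\d\vol\leq CA^{d/2}$.

For (2), let $I=\int|\nabla\rho|^2/\rho\,\d\vol$. Then $H'=\int\Delta V_v\,\d\rho-\kappa I\leq C-\kappa_-I$. Jensen's inequality and the Gagliardo--Nirenberg inequality for $\sqrt\rho$ give
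\[
e^{2H/d}\leq\int\rho^{1+2/d}\,\d\vol\leq C(1+I).
\]
Thus $Z=e^{-2H/d}\geq0$ satisfies $Z'\geq c\kappa_--CZ$, and $Z\geq c\kappa_-$ after one unit of time.
\end{proof}

\subsection{The motion of a single neuron}

\begin{lemma}\label{lemma neuron}
There is $b>0$ such that for every $A\geq1$ there are $\eps\in(0,\eps_0]$ and $\kappa_0\in(0,1]$ with the following property. Let $v(s),\kappa(s)$ be any continuous coefficients with
\[
|v(s)-v_0|\leq\eps,\qquad0<\bar\kappa/A\leq\kappa(s)\leq\bar\kappa\leq\kappa_0,
\]
and set $S=e^{b/\bar\kappa}$.
\begin{enumerate}
\item If $\varrho\in\{a/4,a/2\}$ and $W_0\in\overline{B_\varrho(w_j)}$, then $W$ leaves $B_{2\varrho}(w_j)$ by time $S$ with probability at most $1/S$.
\item For every starting point, $\P(W_S\notin U')\leq2/S$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $Q=Q_{v_0}$. By \eqref{eq well} and \eqref{eq virial}, $\nabla Q\cdot\nabla V_0\geq4\mu Q$ on $U$ for some $\mu>0$. Set $b=\mu a^2/32$. As $|\nabla Q|^2=2Q$ on $U_j$, we have there
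\[
\mathcal L_se^{\mu Q/\bar\kappa}\leq\frac\mu{\bar\kappa}\,e^{\mu Q/\bar\kappa}\big(-2\mu Q+C\eps+C\bar\kappa\big).
\]
For small $\eps$ and $\kappa_0$, this is negative outside $B_\varrho(w_j)$. It is thus at most $C\bar\kappa^{-1}e^{\mu\varrho^2/(2\bar\kappa)}$ on all of $U_j$. By Dynkin's formula, the probability in (1) is at most
\[
(1+CS/\bar\kappa)\,e^{-3\mu\varrho^2/(2\bar\kappa)}\leq(1+CS/\bar\kappa)\,S^{-3}\leq1/S
\]
if $\kappa_0$ is small.

{\bf Step 2.} Let $\zeta=b/(8A)$. As $V_0$ is Morse, the basins of attraction of the $w_j$ form an open dense set. An arbitrarily small control therefore steers any point into one of them. So for each $w\in X$, there are a time $s_w>0$ and a smooth vector field $h_s$ with $\int_0^{s_w}\|h_s\|_\infty^2\,\d s\leq\zeta$ such that the flow of $-\nabla V_0+h_s$ carries $w$ into $\bigcup_jB_{a/8}(w_j)$ at time $s_w$. The same control works in a neighbourhood of $w$, so finitely many controls suffice. Let $s_*$ be the largest of their times. Decrease $\eps$ so that $s_*\|\nabla V_v-\nabla V_0\|_\infty^2\leq\zeta$ whenever $|v-v_0|\leq\eps$.

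Given a starting point, choose one of these controls which works for it. Let $\mathbb Q$ be the law on $[0,s_w]$ of the diffusion with drift $-\nabla V_0+h_s$ and the same $\kappa(s)$. Let $E$ be the event that the path visits $\bigcup_jB_{a/4}(w_j)$. For small $\kappa_0$, Gr\"onwall's inequality gives $\mathbb Q(E)\geq1/2$, uniformly in the starting point and in $\kappa(\cdot)$. By Girsanov's theorem,
\[
\KL(\mathbb Q|\P)\leq\int_0^{s_w}\frac{\|h_s+\nabla V_{v(s)}-\nabla V_0\|_\infty^2}{4\kappa(s)}\,\d s\leq\frac{A\zeta}{\bar\kappa}=\frac18\log S.
\]
The inequality $\mathbb Q(E)\log(1/\P(E))\leq\KL(\mathbb Q|\P)+\log2$ now yields $\P(E)\geq\frac14S^{-1/4}$.

These estimates also hold for time-shifted coefficients. By the Markov property, $W$ avoids $\bigcup_jB_{a/4}(w_j)$ up to time $S$ with probability at most
\[
\exp\Big(-\frac14\lfloor S/s_*\rfloor S^{-1/4}\Big)\leq1/S
\]
if $\kappa_0$ is small. Applying (1) with $\varrho=a/4$ at the hitting time proves (2).
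\end{proof}

\subsection{Frozen states}

For a probability vector $p\in\R^J$, set $e(p)=\sum_jp_j\phi(w_j)-y_0$. We look for $(u,\Phi)\in\Sph^{n-1}\times\R$ near $(v_0,0)$ such that
\begin{equation}\label{eq reference}
\sum_jp_j\,\phi(w_j(u))-\Phi u=y.
\end{equation}
This says that the measure $\sum_jp_j\delta_{w_j(u)}$ has residual $\Phi u$. The derivative of the left hand side at $(v_0,0)$ is
\[
(\dot u,\dot\Phi)\mapsto-\sum_jp_j\,D\phi(w_j)\,D^2V_0(w_j)^{-1}D\phi(w_j)^T\dot u-\dot\Phi\,v_0.
\]
By (T1), each matrix in the sum is positive semi-definite with range $v_0^\perp$. The derivative is thus invertible, uniformly in $p$. Hence there is $\delta_1>0$ such that for $|e(p)|,|y-y_0|\leq\delta_1$, equation \eqref{eq reference} has a solution which is Lipschitz in $(p,y)$ and satisfies
\begin{equation}\label{eq ift}
|u-v_0|+|\Phi|\leq C\big(|e(p)|+|y-y_0|\big)\leq\eps_0.
\end{equation}

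The cone generated by the vectors $e(p)$ is finitely generated, hence closed. By (T2), it meets $v_0^\perp$ only at $0$. Therefore $|e(p)|\leq C|\langle v_0,e(p)\rangle|$. Since the $w_j$ are critical points of $V_0$, equation \eqref{eq reference} gives
\begin{equation}\label{eq height}
\langle v_0,e(p)\rangle=\Phi\langle v_0,u\rangle+\langle v_0,y-y_0\rangle+O(|u-v_0|^2).
\end{equation}
After decreasing $\delta_1$, we can absorb the quadratic term by \eqref{eq ift}, and obtain
\begin{equation}\label{eq control}
|e(p)|+|u-v_0|\leq C\big(|\Phi|+|y-y_0|\big).
\end{equation}

Fix a continuous partition of unity $\chi_1,\dots,\chi_J$ with $\chi_j=1$ on $U_j$. To a measure $\rho$ we associate the masses $p_j=\int\chi_j\,\d\rho$ and, if $|e(p)|<\delta_1$, the solution $(u,\Phi)$ of \eqref{eq reference}. Set
\[
c_0=c_*c_1,\qquad C_1=12/c_0,\qquad C_2=5+2C_0C_1,
\]
and take $\eps,\kappa_0$ from Lemma \ref{lemma neuron} with $A=4C_2$. Assume from now on that $|y-y_0|\leq\delta\leq\delta_1$. We call $\rho$ \emph{frozen at level $\Phi$} if $|e(p)|<\delta_1$, $r(\rho)\neq0$ and
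\begin{equation}\label{eq frozen}
0<\Phi<\delta,\qquad\rho(X\setminus U')<\iota\Phi,\qquad\int Q_u\,\d\rho<C_1\Phi,\qquad|v-v_0|<\eps.
\end{equation}
Since $X\setminus U'$ is closed, the frozen measures form a weakly open set. This set does not depend on $\sigma$.

\begin{lemma}\label{lemma epoch}
For small enough $\iota$ and $\delta$, the following holds for all $\sigma\in(0,\sigma_0]$. Let $\rho_0$ be frozen at level $\Phi$ and let $S=\exp\big(2b/(\sigma C_2\Phi)\big)$. Then
\begin{enumerate}
\item $\Phi/2\leq R(s)\leq C_2\Phi$ for $s\in[0,S]$,
\item the level $\Phi^+$ of $\rho_S$ is defined and lies in $[\Phi/2,2\Phi]$, and $\rho_S$ is frozen if $\Phi^+<\delta$,
\item $\big|G(\rho_S)-(2-\frac{\sigma d}2)\log\Phi\big|\leq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout the proof, $p,u,\Phi$ and $z_j=w_j(u)$ refer to $\rho_0$. Put $\bar\kappa=\sigma C_2\Phi/2$ and $\omega(s)=\int Q_u\,\d\rho_s$. For small $\delta$, we have $\bar\kappa\leq\kappa_0$ and $1/S<\iota\Phi/4$. We first derive estimates on any interval $[0,s_1]\subseteq[0,S]$ on which
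\begin{equation}\label{eq bootstrap}
\Phi/4\leq R\leq C_2\Phi,\qquad|v-v_0|\leq\eps.
\end{equation}

{\bf Step 1: The masses.} Extend the coefficients as constants beyond $s_1$ and apply Lemma \ref{lemma neuron}(1). With probability at least $1-2\iota\Phi$, the neuron starts in some $B_{a/2}(w_j)$ and remains in $U_j$ up to time $s_1$. Hence
\begin{equation}\label{eq masses}
\rho_s(X\setminus U),\quad|\rho_s(U_j)-p_j|,\quad\Big|\int\chi_j\,\d\rho_s-p_j\Big|\quad\leq\ 2\iota\Phi.
\end{equation}
Together with \eqref{eq reference}, this gives
\begin{equation}\label{eq decomposition}
r(\rho_s)=\Phi u+\sum_j\int_{U_j}\big(\phi-\phi(z_j)\big)\,\d\rho_s+O(\iota\Phi).
\end{equation}
Take the scalar product with $u$, and use \eqref{eq well} and $\langle u,v\rangle\geq1/2$. For small $\iota$, we find
\begin{equation}\label{eq two sided}
\frac\Phi2+c_1\omega\leq\langle u,r\rangle\leq R\leq2\langle u,r\rangle\leq4\Phi+2C_0\omega.
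\end{equation}
At $s=0$, these estimates follow directly from \eqref{eq frozen}. In particular, \eqref{eq bootstrap} holds strictly at $s=0$.

{\bf Step 2: The second moment.} By \eqref{eq well}, \eqref{eq virial}, \eqref{eq masses} and \eqref{eq decomposition}, for small $\iota$,
\begin{align*}
\omega'=\int\mathcal L_sQ_u\,\d\rho_s&\leq-\langle v,r-\Phi u\rangle-(1-\xi)\langle u,r-\Phi u\rangle+\frac{\sigma R}2(d+\xi)+C\iota\Phi\\
&\leq-c_*R+3\Phi\\
&\leq-c_0\,\omega+3\Phi.
\end{align*}
Therefore
\begin{equation}\label{eq moment}
\omega(s)\leq\big(3+9e^{-c_0s}\big)\frac\Phi{c_0}\leq C_1\Phi.
\end{equation}
By \eqref{eq two sided}, we conclude that $\Phi/2\leq R\leq(C_2-1)\Phi$ on $[0,s_1]$.

{\bf Step 3: The direction of the residual.} This step is void if $n=1$. The matrix $K_0=\sum_jp_jD\phi(w_j)D\phi(w_j)^T$ annihilates $v_0$ and satisfies $K_0\geq c$ on $v_0^\perp$. By \eqref{eq control}, \eqref{eq masses} and \eqref{eq moment}, we have $K(\rho_s)=K_0+O(\sqrt\delta)$. At a time when $|v-v_0|=\eps$, equation \eqref{eq residual} therefore gives
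\[
\frac{\d}{\d t}\langle v,v_0\rangle=-v_0^TKv+\langle v,v_0\rangle\,v^TKv+O(R)\geq c\eps^2-C\sqrt\delta>0
\]
for small $\delta$. So $|v-v_0|$ cannot reach $\eps$ from below.

By Steps 2 and 3, the inequalities \eqref{eq bootstrap} remain strict as long as they hold. They are thus valid on all of $[0,S]$. Since $R$ stays bounded below, $s=S$ is reached at a finite time $t$. This proves (1).

{\bf Step 4: The end of the epoch.} Let $p^+$ be the masses of $\rho_S$. By \eqref{eq control} and \eqref{eq masses}, $|e(p^+)|\leq C\delta<\delta_1$. So $(u^+,\Phi^+)$ is defined, and $|u^+-u|+|\Phi^+-\Phi|\leq C\iota\Phi$. For small $\iota$, this gives $\Phi^+\in[\Phi/2,2\Phi]$. For small $\delta$, we have $9e^{-c_0S}\leq1$, so by \eqref{eq moment}
\[
\int Q_{u^+}\,\d\rho_S\leq\frac{4\Phi}{c_0}+C\iota\Phi\leq\frac{5\Phi}{c_0}<C_1\Phi^+.
\]
Lemma \ref{lemma neuron}(2) yields $\rho_S(X\setminus U')\leq2/S<\iota\Phi^+$. Together with Step 3, this proves (2).

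Finally, apply Lemma \ref{lemma entropy} with $A=C_1\Phi$, and with $\kappa_-=\sigma\Phi/4$ on $[S-1,S]$. This gives
\[
\frac d2\log\frac1\Phi-C\leq H(\rho_S)\leq\frac d2\log\frac1{\sigma\Phi}+C.
\]
By (1), $\log F(\rho_S)=2\log\Phi+O(1)$. As $\sigma\log\sigma$ is bounded on $(0,\sigma_0]$, claim (3) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem slow}]
{\bf Step 1: Iteration.} Start from a measure frozen at level $\Phi_0$, and apply Lemma \ref{lemma epoch} repeatedly for as long as the resulting measures are frozen. Denote the levels by $\Phi_i$ and the lengths of the epochs by $S_i$. The functional $G$ is non-increasing, and $2-\sigma d/2\geq2-\sigma_0d/2>0$. Part (3) of the lemma therefore provides $C_3\geq1$ such that
\begin{equation}\label{eq monotone}
\Phi_k\leq C_3\Phi_i\qquad\text{for all epochs }i\leq k.
\end{equation}
Let $\mathcal O$ be the weakly open set of measures frozen at a level below $\delta/(2C_3)$. For $\rho_0\in\mathcal O$, we have $\Phi_{k+1}\leq2C_3\Phi_0<\delta$ at every step, so the iteration never stops.

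{\bf Step 2: The rate.} We may assume that $C_2\delta\leq1$, so $R\leq1$ and $t\geq s$. As $S_i\geq1$, the epochs cover all times. During epoch $k\geq1$,
\[
\log t\geq\log S_{k-1}=\frac{2b}{\sigma C_2\Phi_{k-1}}\qquad\text{and}\qquad R\geq\frac{\Phi_k}2\geq\frac{\Phi_{k-1}}4.
\]
Hence $R\geq b/(2C_2\sigma\log t)$, which is the lower bound.

By \eqref{eq monotone} and Lemma \ref{lemma epoch}(1), we also have $F(\rho_t)\leq C\min_{t'\leq t}F(\rho_{t'})$. For $\sigma<\sigma_c$, the upper bound thus follows from Theorem \ref{theorem convergence}.

{\bf Step 3: The set $\mathcal O$ is non-empty.} By (T2), there are $p$ with $\langle v_0,e(p)\rangle>0$ and $e(p)$ arbitrarily small. Recall that $|e(p)|\leq C\langle v_0,e(p)\rangle$. For $y=y_0$ and such a $p$, the estimates \eqref{eq ift} and \eqref{eq height} give $0<\Phi<\delta/(2C_3)$ and $|u-v_0|<\eps$. By continuity, these inequalities persist for $y$ in a neighbourhood $Y\subseteq B_\delta(y_0)$ of $y_0$. The measure $\sum_jp_j\delta_{w_j(u)}$ is supported in $U'$ and has residual $\Phi u$, so it belongs to $\mathcal O$.
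\end{proof}

\section{Proof of Theorem \ref{theorem sharp}: Three regimes in one problem}\label{appendix sharp}

\begin{proof}
{\bf Step 1: Construction.} Let $B'\subset B$ be concentric small geodesic balls with $\vol(B)=\beta<1/50$ and $\vol(B')=\beta/2$. Choose a smooth $\phi$ such that
\begin{itemize}
\item $-1<\phi<\beta$ on $X$,
\item $\phi<-1/2$ on $\overline{B'}$ and $\phi>-\beta$ on $X\setminus B$,
\item $-\nabla\phi$ points strictly out of $B$ along $\partial B$.
\end{itemize}
These conditions are $C^1$-open, so we may take $\phi$ to be Morse. Then $q_*=d$.

Let $p_j>0$ be the volume of the basin of attraction of the local minimizer $w_j$. These volumes sum to $1$. Set $y_0=\sum_jp_j\phi(w_j)$. The gradient flow preserves $X\setminus B$. Hence $y_0\geq-2\beta$, and there is a local minimizer outside $B$, which is not global. Thus $(1,y)$ is a trap for every $y\in(y_0-\beta,y_0]$.

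{\bf Step 2: The value of $\sigma_c$.} Let $y\in(y_0-\beta,y_0)$, and consider the densities $1-\lambda+(2\lambda/\beta)1_{B'}$. The mean of $\phi$ exceeds $y$ for $\lambda=0$, and it is at most $-3\beta<y$ for $\lambda=8\beta$. Some $\lambda\leq8\beta$ therefore gives zero loss. This density is at most $17$ on $B'$ and at most $1$ elsewhere, so
\[
H_*\leq\frac\beta2\cdot17\log17<25\beta<\frac12.
\]
Hence $\sigma_c>4\geq4/d$. If $F(\pi_T)$ vanished, we would have $\pi_T=\vol$, but $F(\vol)>0$. So $\sigma_c<\infty$. Theorems \ref{theorem convergence}, \ref{theorem fast} and \ref{theorem slow}, the last applied to the trap $(1,y)$, now give all claims except the one on uniform initialization.

{\bf Step 3: Uniform initialization.} Apply Appendix \ref{appendix slow} to the trap $(1,y_0)$ with $\sigma_0=1/d$. If $y_0-y>0$ is small enough, then $\bar\rho=\sum_jp_j\delta_{w_j}$ is frozen at level $y_0-y$ and belongs to $\mathcal O$. We restrict to this interval of labels.

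For $\sigma=0$ and $\rho_0=\vol$, every neuron follows the gradient flow of $\phi$, with time rescaled by the factor $r(\rho_t)\geq y_0-y>0$. Thus $\rho_t\to\bar\rho$ weakly, and $\rho_{t_0}\in\mathcal O$ for some $t_0$. The set $\mathcal O$ is open and independent of $\sigma$, so $\rho_{t_0}\in\mathcal O$ also holds for all small $\sigma>0$. Theorem \ref{theorem slow} applies from time $t_0$ on.
\end{proof}

\section{Proof of Theorem \ref{theorem finite width}: Finite width}\label{appendix finite}

Part (1) follows from Theorem \ref{theorem slow}, since $f(\theta_t)\to F(\rho_t)$ in probability for fixed $t$. Below, $r$ and $K$ are evaluated at the empirical measure of $\theta_t$ unless another argument is shown.

\begin{proof}[Proof of part (2)]
We have $|\nabla f|^2=r^TKr/M$ and $\Delta f\leq C\sqrt f+C/M$. It\^o's formula then gives two facts.
\begin{itemize}
\item The drift of $\log f$ is at most $-2\lambda_{\min}(K)+C\sqrt f+C/M$. Its quadratic variation grows at rate at most $C/M$.
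\item The entries of $K$ have drift bounded by $C\sqrt f$. Their quadratic variation grows at rate at most $Cf/M$.
\end{itemize}
By Theorem \ref{theorem fast}, there is $\lambda>0$ with $K(\rho_t)\geq3\lambda I$ for $t\geq1$. For a small $\zeta>0$, choose $t_0\geq1$ with $F(\rho_{t_0})<\zeta$. With probability tending to $1$, we have $f<\zeta$ and $K\geq2\lambda I$ at time $t_0$. On this event, let $\tau$ be the first time after $t_0$ at which $\lambda_{\min}(K)=\lambda$ or $f=3\zeta e^{-\lambda(t-t_0)}$.

For small $\zeta$ and large $M$, the drift of $\log f$ on $[t_0,\tau)$ is at most $-3\lambda/2$. By the exponential martingale inequality, its martingale part stays below $1+\lambda(t-t_0)/2$ for all $t\geq t_0$ with probability at least $1-e^{-cM}$. In that case $f\leq e\,\zeta\,e^{-\lambda(t-t_0)}$ up to time $\tau$.

Up to time $\tau$, the drift changes $K$ by at most $C\sqrt\zeta/\lambda$, which is less than $\lambda/3$ for small $\zeta$. The martingale part of $K$ has total quadratic variation $O(1/M)$. By Doob's inequality, it stays below $\lambda/3$ in norm with probability tending to $1$.

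On these events neither stopping condition is met, so $\tau=\infty$. On $[0,t_0]$, the claim holds because $f$ is bounded independently of $M$.
\end{proof}

\begin{proof}[Proof of part (3)]
{\bf Step 1.} Choose $T$ with $T<\sigma F(\pi_T)$, and write $F_T=F(\pi_T)$ and $H_T=H(\pi_T)$. Since $1/T>1/(\sigma F_T)$, there are levels $0<\ell_0<\ell_1<F_T$ with
\[
\Gamma:=\frac{F_T-\ell_1}T-\frac1\sigma\log\frac{F_T}{\ell_0}>0.
\]
The density of $\pi_T^{\otimes M}$ with respect to $\vol^{\otimes M}$ is
\begin{equation}\label{eq product density}
\exp\Big(M\Big[H_T+\frac{\langle r_T,r_T-r\rangle}T\Big]\Big).
\end{equation}
It integrates to $1$, and $\langle r_T,r_T-r\rangle\geq F_T-f$. Hence
\[
\vol^{\otimes M}(f\leq\ell_1)\leq\exp\Big(-M\Big[H_T+\frac{F_T-\ell_1}T\Big]\Big).
\]

{\bf Step 2.} As in \cite{W2}, the generator \eqref{eq generator} can be written as $\sigma f^{1+M/\sigma}\div(f^{-M/\sigma}\nabla\,\cdot\,)$. Let $\tau$ be the exit time from $\{f>\ell_0\}$. The semigroup $P_t$ of the process killed at $\tau$ is symmetric with respect to $\nu=f^{-1-M/\sigma}\vol^{\otimes M}$.

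Let $g=\chi(f)$, where $\chi$ is smooth, vanishes near $[0,\ell_0]$ and equals $1$ on $[\ell_1,\infty)$. Symmetry gives $\langle g,P_tg\rangle_\nu\leq\int g^2P_t1\,\d\nu$. By the spectral theorem,
\[
\int g^2\,\P_\theta(\tau\leq t)\,\d\nu\leq\langle g,g-P_tg\rangle_\nu\leq t\sigma\int|\nabla g|^2f^{-M/\sigma}\,\d\vol^{\otimes M}\leq Ct\,\ell_0^{-M/\sigma}\,\vol^{\otimes M}(f\leq\ell_1).
\]

{\bf Step 3.} Let $E=\{|r-r_T|\leq\zeta\}$. For small $\zeta$, we have $g=1$ on $E$. By \eqref{eq product density}, we also have on $E$
\[
\frac{\d\pi_T^{\otimes M}}{\d\nu}\leq C\exp\Big(M\Big[H_T+\frac1\sigma\log F_T+\frac\Gamma2\Big]\Big).
\]
Hoeffding's inequality gives $\pi_T^{\otimes M}(E^c)\leq Ce^{-cM}$. Combining the three steps, we obtain
\[
\P(\tau\leq t)\leq Ce^{-cM}+Ct\,e^{-\Gamma M/2}.
\]
The choice $t=e^{\Gamma M/4}$ completes the proof.
\end{proof}

\end{document}
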